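\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
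\numberwithin{equation}{section}

\begin{document}

\title{\bf Weak Closed-Loop Solvability of Stochastic Linear-Quadratic Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study finite-horizon stochastic linear-quadratic problems for evolution equations in a Hilbert space, with deterministic coefficients, bounded control and noise operators, and weights of arbitrary sign. If such a problem is open-loop solvable at every initial pair, then at almost every time the perturbed Riccati gains converge to a closed, densely defined operator, which represents the least-norm optimal controls. We call a feedback of this type a weak closed-loop optimal strategy if it generates exactly one square-integrable control from each initial pair and that control is optimal. The gain need not be integrable in time: the local square integrability asserted by Sun, Wang and Yong can fail even in dimension one. We give a necessary and sufficient condition for the limit feedback to be such a strategy. It holds whenever the semigroup is surjective and, for every semigroup, whenever optimal controls are unique. Conversely, every semigroup whose range varies over positive times governs an open-loop solvable problem that has no well-posed optimal state feedback, linear or not. Hence, for an injective semigroup, open-loop and weak closed-loop solvability are equivalent for all problems if and only if the semigroup extends to a group.

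\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, evolution equation, open-loop solvability, weak closed-loop solvability, unbounded feedback.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93C25, 93E20.

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. Let $H$ and $U$ be real separable Hilbert spaces, and let $\cA$ generate a strongly continuous semigroup $\{e^{h\cA}\}_{h\ge0}$ on $H$. We consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=[\cA X+AX+Bu+b]\,ds+[CX+Du+\sigma]\,dW,\quad s\in[t,T],\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)=\E\Big\{&\ip{GX(T)}{X(T)}+2\ip{g}{X(T)}+\int_t^T\big[\ip{QX}{X}\\
&+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\big]ds\Big\}.
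\end{aligned}
\end{equation}
Here $A,B,C,D,Q,S,R$ are deterministic functions of time whose values are bounded operators, $G$ is a bounded operator, and $b,\sigma,g,q,\rho$ may be random. Controls range over the Hilbert space $\cU[t,T]$ of progressively measurable $U$-valued processes with $\|u\|^2=\E\int_t^T|u|^2ds<\infty$.

\medskip
{\bf Problem (SLQ).} Given $(t,x)\in[0,T)\times H$, minimize $J(t,x;\cdot)$ over $\cU[t,T]$.
\medskip

The problem is {\it (uniquely) open-loop solvable} if a (unique) minimizer exists for every $(t,x)$. Setting $b,\sigma,g,q,\rho$ to zero gives the {\it homogeneous} problem, whose cost is denoted by $J^0$.

In finite dimensions the subject goes back to Wonham \cite{Wonham}, and the indefinite theory to Chen--Li--Zhou \cite{CLZ}. Sun--Li--Yong \cite{SLY} characterized optimal feedbacks with square-integrable gain by a Riccati equation and showed that an open-loop solvable problem may have none. Sun--Wang--Yong \cite{SWY} therefore allowed feedbacks $u=\Th X+v$ with $\Th,v$ only locally square-integrable on $[t,T)$. Their main result \cite[Theorem 4.4]{SWY} asserts that every open-loop solvable problem has an optimal feedback of this kind, the same for all initial pairs, obtained by replacing $R$ with $R+\e I$ and letting $\e\downarrow0$. The approach has been carried over to mean-field \cite{SW}, regime-switching \cite{WLX}, partial-information \cite{LWXZ} and discrete-time \cite{SWL} models, always with states in $\R^n$. Also in $\R^n$, Zhang--Yang--Meng \cite{ZYM} describe the value of degenerate problems by a Riccati equation with a measure term.

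In Hilbert spaces, L\"u \cite{Lu} obtained optimal feedbacks from regular solutions of the Riccati equation, which exist when the cost is uniformly convex. For singular deterministic problems, Bucci--Pandolfi \cite{BP} studied the regularity of the value function, and Opmeer--Staffans \cite{OS} obtained a proportional--derivative feedback for time-invariant systems on an infinite horizon. Schnaubelt \cite{Sch}, following Weiss, represented the square-integrable output maps of evolution families by unbounded operators. We know of no result that derives a well-posed optimal feedback for \eqref{state}--\eqref{cost}, in infinite dimensions, from open-loop solvability.

Before extending the theorem of \cite{SWY}, one has to adjust its statement.

\begin{example}\label{ex1}
Let $H=U=\R$, $T=2$, and
$$dX=\mathbf 1_{[0,1]}(s)\,u\,ds,\qquad J(t,x;u)=\E|X(2)|^2.$$
For $t<1$ the control $u=-x/(1-t)$ has cost zero, and for $t\ge1$ all controls are optimal. So the problem is open-loop solvable. Under a feedback $u=\Th X+v$ with $\Th\in L^2(0,1)$, however, the terminal states starting from $(0,1)$ and $(0,0)$ differ by $\exp\int_0^1\Th\,ds\ne0$. They cannot both be optimal.
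\end{example}

Thus \cite[Theorem 4.4]{SWY} does not hold as stated. The gap is in the proof of \cite[Proposition 4.2]{SWY}, where a finite subcover is taken from intervals $[t,t+\Delta_t]$ that are not neighborhoods of $t$. On the other hand, the law $u=-\mathbf 1_{[0,1)}(s)X/(1-s)$ in Example \ref{ex1} generates exactly one control from each initial pair, and this control is optimal. We take that property as the definition of a weak closed-loop optimal strategy and impose no integrability on the gain (Definition \ref{def-w}). Our question is: {\sl for which generators $\cA$ does open-loop solvability yield such a strategy?}

Under the integrability assumptions (A1)--(A2) below, we obtain the following answers for open-loop solvable problems.
\begin{itemize}
\item For every semigroup, the perturbed gains converge at almost every time to a closed, densely defined operator, which represents the least-norm optimal controls (Theorem \ref{thm-limit}).
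\item The limit feedback is a weak closed-loop optimal strategy exactly when there is no {\it latent control} in the sense of Definition \ref{def-latent}. This holds if the semigroup is surjective, and it holds for every semigroup if optimal controls are unique (Theorem \ref{thm-main}).
\item If $\Ran e^{h\cA}$ is not the same for all $h>0$, there is a problem in which every state feedback that generates an optimal control from each initial pair also generates a nonoptimal one (Theorem \ref{thm-neg}).
\end{itemize}
Among injective semigroups, the equivalence of the two solvabilities therefore characterizes groups. It holds for wave and Schr\"odinger equations and fails for the heat equation. In finite dimensions we also determine when the original conclusion of \cite{SWY} is valid (Corollary \ref{cor-fd}).

The perturbation method comes from \cite{SLY,SWY}, and the idea of working with the mean of the optimal flow comes from \cite{SWY}. There the gain is found by inverting the mean flow, which is generally impossible in infinite dimensions. We identify the gain from a first-order expansion in $\e$ instead. Uniqueness for the closed loop is proved by a category argument in time and an induction on the order of the Wiener chaos.

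Section 2 contains the assumptions and the perturbed problem. The limit gain is constructed in Section 3, and the closed loop is studied in Section 4. Section 5 gives the counterexamples.

\section{Preliminaries}

We write $|\cdot|$ for norms of vectors and operators and $M^\top$ for the adjoint of $M$. The letter $c$ denotes a constant that may change, and $c_0=\sup_{0\le h\le T}|e^{h\cA}|$. Operator-valued functions are strongly measurable, and processes are progressively measurable.

\medskip
\noindent{\bf(A1)} $|A|\in L^1(0,T)$, $|B|,|C|\in L^2(0,T)$, $|D|\in L^\infty(0,T)$, and
$$\E\Big(\int_0^T|b|\,ds\Big)^2+\E\int_0^T|\sigma|^2ds<\infty.$$

\noindent{\bf(A2)} $G,Q,R$ are self-adjoint, $|Q|\in L^1(0,T)$, $|S|\in L^2(0,T)$, $|R|\in L^\infty(0,T)$, $\rho\in\cU[0,T]$, $g\in L^2(\Omega,\cF_T;H)$, and $\int_0^T(\E|q|^2)^{1/2}ds<\infty$. When $\dim H<\infty$, the last condition may be weakened to $\E(\int_0^T|q|\,ds)^2<\infty$.
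\medskip

In finite dimensions these are the assumptions of \cite{SWY}. We also use initial states $\xi$ in $\cX_t=L^2(\Omega,\cF_t;H)$. By the usual fixed point argument (see \cite{DZ}), \eqref{state} has a unique mean-square continuous mild solution, and the homogeneous state satisfies
\begin{equation}\label{est}
\sup_{t\le s\le T}\E|X(s)|^2\le c\,(\E|\xi|^2+\|u\|^2).
\end{equation}
In finite dimensions the supremum may be taken inside the expectation. It follows that
\begin{equation}\label{quad}
\begin{aligned}
J^0(t,\xi;u)&=\ip{\bM_tu}{u}+2\ip{\bL_t\xi}{u}+J^0(t,\xi;0),\\
J(t,\xi;u)&=\ip{\bM_tu}{u}+2\ip{\bL_t\xi+f_t}{u}+J(t,\xi;0).
\end{aligned}
\end{equation}
Here $f_t\in\cU[t,T]$, the operators $\bM_t=\bM_t^\top$ and $\bL_t$ are bounded uniformly in $t$, and $|J^0(t,\xi;0)|\le c\,\E|\xi|^2$. Hence $u$ is optimal at $(t,\xi)$ if and only if
\begin{equation}\label{foc}
\bM_t\ge0,\qquad \bM_tu+\bL_t\xi+f_t=0.
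\end{equation}
If optimal controls exist, the one of least norm is the only one orthogonal to $\ker\bM_t$.

\begin{definition}\label{def-w}
Let $\Th(s)$ be, for a.e.\ $s\in[0,T]$, a deterministic, closed, densely defined linear operator from $H$ to $U$. Let $Y$ be a square-integrable $H$-valued process and $v\in\cU[0,T]$.
\begin{enumerate}[(i)]
\item An {\it outcome} of $(\Th,Y,v)$ at $(t,x)$ is a control $u\in\cU[t,T]$ whose state $X$ satisfies, for a.e.\ $s\in[t,T]$, almost surely,
$$X(s)-Y(s)\in\operatorname{Dom}\Th(s),\qquad u(s)=\Th(s)[X(s)-Y(s)]+v(s).$$
\item $(\Th,Y,v)$ is a {\it weak closed-loop optimal strategy} if at every $(t,x)\in[0,T)\times H$ it has exactly one outcome, and this outcome is optimal. If such a strategy exists, Problem (SLQ) is {\it weakly closed-loop solvable}.
\end{enumerate}
\end{definition}

If $H$ and $U$ are finite-dimensional, $\Th(s)$ is a matrix and the law has the familiar form $u=\Th X+(v-\Th Y)$. In general, unbounded gains cannot be avoided (Example \ref{ex-unb}).

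Put $J^0_\e(t,\xi;u)=J^0(t,\xi;u)+\e\|u\|^2$ for $\e>0$. The next lemma is the uniformly convex theory of \cite{SLY,Lu}. We include their iteration, to have the result in the form and under the assumptions that we need.

\begin{lemma}\label{lem-ric}
Let {\rm(A1)--(A2)} hold and $\bM_t\ge0$ for all $t$. For each $\e>0$ there is a bounded, weakly continuous family $P_\e(\cdot)$ of self-adjoint operators with the following properties. Set
$$K_\e=R+\e I+D^\top P_\e D,\qquad L_\e=B^\top P_\e+D^\top P_\e C+S.$$
Then $K_\e\ge\e I$ a.e., the gain $\Th_\e=-K_\e^{-1}L_\e$ has $|\Th_\e|\in L^2(0,T)$, and for all $t,\xi,u$,
\begin{equation}\label{square}
J^0_\e(t,\xi;u)=\E\ip{P_\e(t)\xi}{\xi}+\E\int_t^T\ip{K_\e(u-\Th_\e X)}{u-\Th_\e X}ds.
\end{equation}
\end{lemma}

\begin{proof}
For a gain $\Th$ with $|\Th|\in L^2(0,T)$, define the self-adjoint operator $P^\Th(t)$ by letting $\ip{P^\Th(t)x}{x}$ be the cost $J^0_\e$ of the feedback $u=\Th X$ from $(t,x)$. Form $K^\Th,L^\Th$ from $P^\Th$ as in the statement. For any $u$, with $w=u-\Th X$,
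\begin{equation}\label{lyap}
J^0_\e(t,\xi;u)=\E\ip{P^\Th(t)\xi}{\xi}+\E\int_t^T\big[2\ip{(L^\Th+K^\Th\Th)X}{w}+\ip{K^\Th w}{w}\big]ds.
\end{equation}
Indeed, for bounded $\cA$, $P^\Th$ solves the Lyapunov equation of the closed-loop system and \eqref{lyap} is It\^o's formula. In general, replace $\cA$ by its Yosida approximations, keeping $\xi$ and $w$ fixed. The states converge in $C([t,T];L^2(\Omega;H))$. Hence the operators $P^\Th(s)$ converge weakly and boundedly, and \eqref{lyap} passes to the limit.

Take $\xi=0$ and $w=w_0\mathbf 1_{[t,t+h]}$ with $w_0\in U$. Then $\E|X|^2\le ch$ on $[t,t+h]$, so \eqref{lyap} and $\bM_t\ge0$ give
$$\int_t^{t+h}\ip{K^\Th w_0}{w_0}ds+o(h)\ge\e\,\E\int_t^{t+h}|w_0+\Th X|^2ds=\e h|w_0|^2+o(h).$$
By Lebesgue differentiation and separability, $K^\Th\ge\e I$ a.e.

Start with $\Th_0=0$. Write $P_k,K_k,L_k$ for the operators attached to $\Th_k$, and put $\Th_{k+1}=-K_k^{-1}L_k$. For $\Th=\Th_k$, the integrand in \eqref{lyap} equals
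\begin{equation}\label{integrand}
|K_k^{1/2}(u-\Th_{k+1}X)|^2-|K_k^{1/2}(\Th_k-\Th_{k+1})X|^2.
\end{equation}
Choosing $u=\Th_{k+1}X$ gives $P_{k+1}\le P_k$, while \eqref{quad} gives $P_k\ge-c(1+\e^{-1})I$. So $P_k(s)$ has a strong limit $P_\e(s)$. It follows that $\Th_k(s)\to\Th_\e(s)$ strongly a.e., with $|\Th_k|\le c_\e(|B|+|C|+|S|)$. Dominated convergence in \eqref{lyap}--\eqref{integrand} yields \eqref{square}. Finally, take $u=0$ and $\xi=x$ in \eqref{square}. The uncontrolled state depends continuously on the initial time by \eqref{est}, so $\ip{P_\e(\cdot)x}{x}$ is continuous.
\end{proof}

\section{The Limit of the Perturbed Gains}

Throughout Sections 3 and 4, (A1)--(A2) hold and Problem (SLQ) is open-loop solvable. By \eqref{foc}, Lemma \ref{lem-ric} applies. Let $\bar u$ be the least-norm optimal control at $(0,0)$ and $\bar X$ its state. Define
\begin{equation}\label{limit}
\Th^*(s)x=\lim_{\e\downarrow0}\Th_\e(s)x
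\end{equation}
on the set of those $x\in H$ for which the limit exists in $U$.

\begin{theorem}\label{thm-limit}
Let {\rm(A1)--(A2)} hold and let Problem {\rm(SLQ)} be open-loop solvable.
\begin{enumerate}[\rm(i)]
\item For a.e.\ $s$, the operator $\Th^*(s)$ is closed and densely defined. It is bounded if $H$ or $U$ is finite-dimensional.
\item At every $(t,x)$, the least-norm optimal control is an outcome of $(\Th^*,\bar X,\bar u)$.
\end{enumerate}
\end{theorem}

We first examine the homogeneous problem. By \eqref{quad} and \eqref{square}, the minimizer of $J^0_\e(t,\xi;\cdot)$ is
$$\bU^\e_t\xi=-(\bM_t+\e I)^{-1}\bL_t\xi,$$
and it is generated by the feedback $u=\Th_\e X$. For deterministic initial states, the convergence in the next lemma is that of \cite[Theorem 3.1]{SWY}.

\begin{lemma}\label{lem-flow}
Let $t\in[0,T)$ and $\xi\in\cX_t$.
\begin{enumerate}[\rm(i)]
\item As $\e\downarrow0$, $\bU^\e_t\xi$ converges to a control $\bU_t\xi$, which is the least-norm minimizer of $J^0(t,\xi;\cdot)$. There is a bounded operator $\Pi(t)\ge0$ on $H$ such that
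\begin{equation}\label{Pi}
\|\bU^\e_t\xi\|^2\le\|\bU_t\xi\|^2=\E\ip{\Pi(t)\xi}{\xi}.
\end{equation}
For $x\in H$, the control $\bU_tx$ depends only on the increments of $W$ after $t$, and $\bU_t(\zeta x)=\zeta\bU_tx$ for scalar $\zeta\in L^2(\Omega,\cF_t)$.
\item If $X$ is the homogeneous state of $\bU_t\xi$ and $t\le r<T$, then $\bU_t\xi=\bU_rX(r)$ on $[r,T]$.
\item $P_\e(t)=P(t)+\e\Pi_\e(t)$, where $P(t)$ is bounded and self-adjoint, $0\le\Pi_\e(t)\le\Pi(t)$, and $\Pi_\e(t)\to\Pi(t)$ strongly.
\item The finite function $\pi(t)=|\Pi(t)|^{1/2}$ is lower semicontinuous on $[0,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a consequence of the spectral theorem. If $\bM\ge0$ and $\bM u+f=0$ is solvable, with least-norm solution $u_0$, then
\begin{equation}\label{tik}
-(\bM+\e I)^{-1}f=(\bM+\e I)^{-1}\bM u_0\to u_0,
\end{equation}
and the left side has norm at most $\|u_0\|$.

(i) Subtracting \eqref{foc} at $(t,0)$ from \eqref{foc} at $(t,x)$ shows that $\bM_tu+\bL_tx=0$ is solvable. Its least-norm solution $\bU_tx$ is linear in $x$, and bounded by the closed graph theorem. Define $\ip{\Pi(t)x}{x'}=\ip{\bU_tx}{\bU_tx'}$. By the closed-loop equation, $\bU^\e_tx$ depends only on the increments after $t$. For a simple $\xi=\sum_i\mathbf 1_{\Omega_i}x_i$, with disjoint $\Omega_i\in\cF_t$, it follows that
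$$\bU^\e_t\xi=\sum_i\mathbf 1_{\Omega_i}\bU^\e_tx_i,\qquad
\|\bU^\e_t\xi\|^2=\sum_i\mathbb P(\Omega_i)\|\bU^\e_tx_i\|^2.$$
So the convergence and \eqref{Pi} hold for simple $\xi$ by \eqref{tik}, and for all $\xi$ by density. The last sentence of (i) follows in the same way. The limit solves $\bM_tu+\bL_t\xi=0$, and by \eqref{tik} it is the least-norm solution.

(ii) The identity holds for $\bU^\e$, which is generated by a feedback. Let $\e\downarrow0$, using \eqref{est} and \eqref{Pi}.

(iii) Define $P(t)$ by $\ip{P(t)x}{x}=J^0(t,x;\bU_tx)$. The optimality of $\bU_tx$ for $J^0$ and of $\bU^\e_tx$ for $J^0_\e$ gives
$$\|\bU^\e_tx\|^2\le\e^{-1}\ip{(P_\e(t)-P(t))x}{x}\le\|\bU_tx\|^2.$$
Thus $\Pi(t)-\Pi_\e(t)$ is nonnegative, bounded uniformly in $\e$, and tends to zero as a quadratic form. Hence it tends to zero strongly.

(iv) By (iii), $\pi(t)^2$ is the supremum of the continuous functions $\e^{-1}\ip{(P_\e(t)-P_\delta(t))x}{x}$ over $\e,\delta>0$ and $|x|\le1$.
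\end{proof}

The sets $E_j=\{t\in[0,T):\pi(t)\le j\}$, $j\in\mathbb N$, are therefore closed in $[0,T)$ and cover it. For $x\in H$ put $(\Lambda_tx)(s)=\E(\bU_tx)(s)$, and let $\Psi(s,t)x$ be the mean of the corresponding state. Then $\|\Lambda_tx\|_{L^2}\le\pi(t)|x|$, and $\Psi(\cdot,t)x$ is the mild solution of
\begin{equation}\label{det}
\dot z=\cA z+Az+By
\end{equation}
with $z(t)=x$ and $y=\Lambda_tx$. Consequently,
\begin{equation}\label{Psi}
|\Psi(s,t)-e^{(s-t)\cA}|\le c\,(1+\pi(t))\big(\|A\|_{L^1(t,s)}+\|B\|_{L^2(t,s)}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-limit}]
By Lemma \ref{lem-flow}(iii), $K_\e=K+\e K^1_\e$ and $L_\e=L+\e L^1_\e$, where
\begin{align*}
K&=R+D^\top PD, & L&=B^\top P+D^\top PC+S,\\
K^1_\e&=I+D^\top\Pi_\e D, & L^1_\e&=B^\top\Pi_\e+D^\top\Pi_\e C.
\end{align*}
At each fixed $s$, the operators $K^1_\e,L^1_\e$ are bounded uniformly in $\e$ and converge strongly to the operators $K^1,L^1$ formed with $\Pi$. Letting $\e\downarrow0$ through the rationals gives $K\ge0$ a.e. So $K_\e(s)\ge\e I$ for all $\e>0$, outside one null set of times. Consider the relations
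\begin{equation}\label{graph}
K(s)u+L(s)x=0,\qquad K^1(s)u+L^1(s)x\perp\ker K(s).
\end{equation}
They define a closed subspace of $H\times U$. We shall show that it is the graph of $\Th^*(s)$.

\medskip
{\it Step 1: $\Ran L(s)\perp\ker K(s)$ for a.e.\ $s$.}
Choose a countable dense set $H_0\subset H$, and a countable set $N\subset[0,T)$ such that $N\cap E_j$ is dense in $E_j$ for every $j$. Only countably many points of $E_j$ are isolated from the left in $E_j$. Hence, for all but countably many $s$, there are $j$ and $r_k\in N\cap E_j$ with $r_k<s$ and $r_k\to s$. By \eqref{Psi}, $\Psi(s,r_k)x\to x$ for every $x$. Therefore
\begin{equation}\label{dense}
\{\Psi(s,r)x:\ r\in N,\ r<s,\ x\in H_0\}\quad\text{is dense in }H.
\end{equation}

Fix $(r,\xi)$, and let $(X_\e,u_\e)$ and $(X,u)$ be the state-control pairs of $\bU^\e_r\xi$ and $\bU_r\xi$. Along some sequence $\e\downarrow0$,
\begin{equation}\label{ae}
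(X_\e,u_\e)\to(X,u)\quad\text{for a.e. }(s,\omega).
\end{equation}
Since $K_\e u_\e+L_\e X_\e=0$, we obtain $Ku+LX=0$. For $\xi=x$, taking expectations gives
$$L(s)\Psi(s,r)x=-K(s)(\Lambda_rx)(s)\perp\ker K(s)\quad\text{for a.e. }s>r.$$
The claim follows from \eqref{dense}, because $L(s)$ is bounded.

\medskip
{\it Step 2: if $x_\e\to x$ and $u_\e=\Th_\e(s)x_\e\to u$ along a sequence $\e\downarrow0$, then \eqref{graph} holds.}
Here and in Step 3, $s$ lies outside the null sets found so far. We have
$$Ku_\e+Lx_\e+\e(K^1_\e u_\e+L^1_\e x_\e)=0.$$
In the limit this gives the first relation. By Step 1, $Ku_\e+Lx_\e\perp\ker K$. Hence $K^1_\e u_\e+L^1_\e x_\e\perp\ker K$, which gives the second.

\medskip
{\it Step 3: if \eqref{graph} holds, then $\Th_\e(s)x\to u$.}
By the first relation,
$$u-\Th_\e x=\e K_\e^{-1}(K^1_\e u+L^1_\e x).$$
The operators $\e K_\e^{-1}$ are contractions. By the second relation, the vector in parentheses converges to an element of the closure of $\Ran K$. It therefore suffices to note that, for each $u'\in U$,
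$$\e K_\e^{-1}Ku'=\e u'-\e(\e K_\e^{-1})K^1_\e u'\to0.$$

\medskip
{\it Step 4: conclusion.}
By Steps 2 and 3, \eqref{graph} describes the graph of $\Th^*(s)$, which is thus closed. By Step 2 and \eqref{ae},
\begin{equation}\label{rep}
\bU_r\xi=\Th^*X\quad\text{a.e., a.s.},\qquad r\in[0,T),\ \xi\in\cX_r,
\end{equation}
where $X$ is the state of $\bU_r\xi$. An integrable random vector with values in a closed subspace has its mean in that subspace, so
\begin{equation}\label{repmean}
(\Lambda_rx)(s)=\Th^*(s)\Psi(s,r)x\quad\text{for a.e. }s>r.
\end{equation}
By \eqref{dense}, $\Th^*(s)$ is densely defined for a.e.\ $s$. Its adjoint is then densely defined too. If $H$ or $U$ is finite-dimensional, one of these two operators is bounded, and hence so is the other. This proves (i).

Any control at $(t,\bar X(t))$ can be appended to $\bar u|_{[0,t]}$, and both the cost and the squared norm are additive in time. So $\bar u|_{[t,T]}$ is the least-norm optimal control at $(t,\bar X(t))$. The control
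$$u^*=\bar u|_{[t,T]}+\bU_t(x-\bar X(t))$$
then satisfies \eqref{foc} at $(t,x)$ and is orthogonal to $\ker\bM_t$. It is therefore the least-norm optimal control, and (ii) follows from \eqref{rep}.
\end{proof}

\section{Weak Closed-Loop Solvability}

It remains to decide whether $(\Th^*,\bar X,\bar u)$ has other outcomes. Gronwall's inequality does not apply, since we have no bound on $\Th^*$. We shall see that the following is the only obstruction.

\begin{definition}\label{def-latent}
Let $w\in\cU[t,T]$ be nonzero, and let $Z$ be its homogeneous state with $Z(t)=0$. We call $w$ a {\it latent control} at $t$ if $w=\bU_rZ(r)$ on $[r,T]$ for every $r\in(t,T)$.
\end{definition}

Let $\cH_n$ be the $n$th Wiener chaos of $W$ on $[0,T]$, and put $\cK_n=\bigoplus_{k\ge n}\cH_k$. Then $\cK_0=L^2(\Omega,\cF_T)$ and $\bigcap_n\cK_n=\{0\}$. We say that a square-integrable random vector belongs to $\cK_n$ if all its coordinates do. The expansion in multiple integrals \cite[Chapter 1]{Nualart} gives two facts.
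\begin{enumerate}[(C1)]
\item The It\^o integral of a square-integrable adapted process with values in $\cK_n$ belongs to $\cK_{n+1}$.
\item If $\zeta\in\cK_n$ is $\cF_t$-measurable and $\eta\in\cK_1$ depends only on the increments of $W$ after $t$, then $\zeta\eta\in\cK_{n+1}$.
\end{enumerate}

\begin{lemma}\label{lem-chaos}
If $\xi\in\cX_t$ belongs to $\cK_n$ and $\chi\in\cH_n$, then $\E[\chi\,\bU_t\xi]=\Lambda_t\E[\chi\xi]$. Moreover,
\begin{equation}\label{meanflow}
\Lambda_tx=\Lambda_r\Psi(r,t)x\quad\text{on }[r,T],\qquad t\le r<T.
\end{equation}
\end{lemma}

\begin{proof}
Expanding $\xi$ in an orthonormal basis of $H$, we may assume $\xi=\zeta x$ with $\zeta\in\cK_n$. Then $\bU_t\xi=\zeta\Lambda_tx+\zeta(\bU_tx-\Lambda_tx)$, and the last term is orthogonal to $\chi$ by (C2). To obtain \eqref{meanflow}, take expectations in Lemma \ref{lem-flow}(ii) and use the case $n=0$, $\chi=1$.
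\end{proof}

By Gronwall's inequality, there is a constant $c_1$ such that two solutions of \eqref{det} that agree at time $a$ satisfy
\begin{equation}\label{compare}
|z(s)-\hat z(s)|\le c_1\int_a^s|B||y-\hat y|\,dr,\qquad s\ge a.
\end{equation}
The next lemma needs a bound for $\pi$ only on a closed set of times.

\begin{lemma}\label{lem-det}
Let $F\subset E_j$ be compact, with minimum $\alpha$ and maximum $\beta$, and assume that $c_1j\|B\|_{L^2(\alpha,\beta)}\le1/3$. Let $z$ solve \eqref{det} on $[\alpha,\beta]$ with $z(\alpha)=0$ and $y\in L^2(\alpha,\beta;U)$. Suppose that $y=\Th^*z$ a.e., and that $y=\Lambda_az(a)$ on each component $(a,a')$ of $[\alpha,\beta]\setminus F$. Then $y=0$ and $z=0$.
\end{lemma}

\begin{proof}
All norms in this proof are those of $L^2(\alpha,\beta)$. Divide $[\alpha,\beta]$ into closed cells of length at most $\delta$, and mark the first and last point of $F$ in each cell that meets $F$. This gives points $\alpha=r_0<\dots<r_l=\beta$ of $F$ such that each $(r_i,r_{i+1})$ either has length at most $\delta$ or is a component of $[\alpha,\beta]\setminus F$. On $[r_i,r_{i+1})$ put
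$$y_\delta=\Lambda_{r_i}z(r_i),\qquad z_\delta=\Psi(\cdot,r_i)z(r_i),$$
and let $d_i=z(r_i)-\Psi(r_i,r_{i-1})z(r_{i-1})$. Since $z(r_0)=0$, \eqref{meanflow} and \eqref{compare} give
$$y_\delta=\sum_{i=1}^{l-1}\mathbf 1_{[r_i,\beta]}\Lambda_{r_i}d_i,\qquad
|d_i|\le c_1\int_{r_{i-1}}^{r_i}|B||y-y_\delta|\,ds.$$
Hence
$$\|y_\delta\|\le j\sum_i|d_i|\le\tfrac13\|y-y_\delta\|,\qquad\text{so}\qquad\|y_\delta\|\le\tfrac12\|y\|.$$

On those $(r_i,r_{i+1})$ that are components of the complement of $F$, we have $z_\delta=z$. On the others, \eqref{compare} bounds $|z_\delta-z|$ by $\frac32c_1\|B\mathbf 1_{(r_i,r_{i+1})}\|\|y\|$. Thus $z_\delta\to z$ uniformly as $\delta\to0$. Let $\tilde y$ be a weak cluster point of $y_\delta$. The square-integrable pairs that lie a.e.\ in the graph of $\Th^*$ form a closed, hence weakly closed, subspace. By \eqref{repmean} it contains $(z_\delta,y_\delta)$. Therefore $\tilde y=\Th^*z=y$, and $\|y\|\le\frac12\|y\|$.
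\end{proof}

\begin{proposition}\label{prop-unique}
Suppose that there is no latent control at any time. Let $w\in\cU[t,T]$, and let $Z$ be its homogeneous state with $Z(t)=0$. If $w=\Th^*Z$ a.e., a.s., then $w=0$.
\end{proposition}

\begin{proof}
Call $[a,a']\subset[t,T]$ {\it tame} if $w=\bU_aZ(a)$ on $[a,a']$. We must show that $[t,T]$ is tame. By Lemma \ref{lem-flow}(ii), a subinterval of a tame interval is tame, and so is the union of two adjacent tame intervals.

\medskip
{\it Step 1: if all compact subintervals of $(a,a')$ are tame, then $[a,a']$ is tame.}
Taking increasing unions, we see that $[r,a']$ is tame for each $r\in(a,a')$. Let $w'\in\cU[a,T]$ equal $w$ on $[a,a']$ and, if $a'<T$, equal $\bU_{a'}Z(a')$ afterwards. Let $Z'$ be its state from $(a,Z(a))$. Then $w'=\bU_rZ'(r)$ on $[r,T]$ for all $r\in(a,T)$. The control $\bU_aZ(a)$ has the same property with respect to its own state. So $w'-\bU_aZ(a)$ vanishes, since otherwise it would be latent at $a$.

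\medskip
{\it Step 2: a category argument.}
Let $F_0$ be the set of points of $(t,T)$ that are interior to no tame interval. It is closed in $(t,T)$. If $(a,a')$ misses $F_0$, then each of its compact subintervals is covered by the interiors of finitely many tame intervals, and $[a,a']$ is tame by Step 1. In particular, $F_0$ has no isolated point, and it suffices to prove that $F_0$ is empty.

Suppose it is not. The locally compact space $F_0$ is covered by the closed sets $F_0\cap E_j$. By Baire's theorem, there are $j$ and an open interval $I$ with $\emptyset\ne F_0\cap I\subset E_j$. Choose points $\alpha<\gamma<\beta$ of $F_0\cap I$ so close together that $c_1j\|B\|_{L^2(\alpha,\beta)}\le1/3$, and put $F=F_0\cap[\alpha,\beta]$. We shall prove that $[\alpha,\beta]$ is tame, which contradicts $\gamma\in F_0$.

\medskip
{\it Step 3: induction on the chaos.}
On $[\alpha,T]$, subtract from $(Z,w)$ the state-control pair of $\bU_\alpha Z(\alpha)$. By \eqref{rep} and Lemma \ref{lem-flow}(ii), this preserves the relation $w=\Th^*Z$ and the family of tame subintervals of $[\alpha,T]$. So we may assume $Z(\alpha)=0$, and we must show that $w=0$ on $[\alpha,\beta]$.

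Assume that $Z(s)\in\cK_n$ for all $s\in[\alpha,\beta]$ and $w(s)\in\cK_n$ for almost all such $s$. This is true for $n=0$. For $\chi\in\cH_n$ put
$$z(s)=\E[\chi Z(s)],\qquad y(s)=\E[\chi w(s)].$$
By (C1), the integral $\int_\alpha^se^{(s-r)\cA}(CZ+Dw)\,dW(r)$ is orthogonal to $\chi$. Hence $(z,y)$ solves \eqref{det}, with $z(\alpha)=0$. Since the graph of $\Th^*(s)$ is a deterministic closed subspace, $y=\Th^*z$ a.e. Each component $(a,a')$ of $[\alpha,\beta]\setminus F$ has tame closure, so $y=\Lambda_az(a)$ on it by Lemma \ref{lem-chaos}. Lemma \ref{lem-det} now gives $z=0$ and $y=0$.

Letting $\chi$ run through a countable dense subset of $\cH_n$, we obtain the induction hypothesis for $n+1$. As $\bigcap_n\cK_n=\{0\}$, we conclude that $w=0$ on $[\alpha,\beta]$.
\end{proof}

We next give conditions that exclude latent controls. The semigroup is called {\it surjective} if $e^{h\cA}H=H$ for some, and hence for all, $h>0$.

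\begin{proposition}\label{prop-latent}
Let $t\in[0,T)$.
\begin{enumerate}[\rm(i)]
\item If $w$ is latent at $t$, then $w\in\ker\bM_t$ and $\lim_{r\downarrow t}\pi(r)=\infty$.
\item If the semigroup is surjective, then $\pi$ is bounded on $[t,t+\delta]$ for some $\delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\E|Z(r)|^2\to0$ as $r\downarrow t$. Since $w|_{[r,T]}$ is optimal,
$$J^0(r,Z(r);w)\le J^0(r,Z(r);0)\le c\,\E|Z(r)|^2.$$
The left side tends to $J^0(t,0;w)=\ip{\bM_tw}{w}$. As $\bM_t\ge0$, this gives $\bM_tw=0$. By \eqref{Pi}, $\E\int_r^T|w|^2ds\le\pi(r)^2\E|Z(r)|^2$. Since $w\ne0$, it follows that $\pi(r)\to\infty$.

(ii) Let $V$ be a bounded right inverse of $e^{T\cA}$. For $h\le T$, the operator $e^{(T-h)\cA}V$ is a right inverse of $e^{h\cA}$, of norm at most $c_0|V|$. By \eqref{Psi} and a Neumann series, there is $\delta>0$ such that $\Psi(r,t)$ has a right inverse of norm at most $2c_0|V|$ for $r\in[t,t+\delta]$. Given $x$, write $x=\Psi(r,t)x'$ with $|x'|\le2c_0|V||x|$, and let $X$ be the state of $\bU_tx'$. Then $x=\E X(r)$. By Jensen's inequality and Lemma \ref{lem-flow},
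$$\ip{\Pi(r)x}{x}\le\E\ip{\Pi(r)X(r)}{X(r)}\le\|\bU_tx'\|^2\le4c_0^2|V|^2\pi(t)^2|x|^2.$$
Thus $\pi(r)\le2c_0|V|\pi(t)$.
\end{proof}

These results combine into our main theorem.

\begin{theorem}\label{thm-main}
Let {\rm(A1)--(A2)} hold and let Problem {\rm(SLQ)} be open-loop solvable. Then $(\Th^*,\bar X,\bar u)$ is a weak closed-loop optimal strategy if and only if there is no latent control at any $t\in[0,T)$. This is the case under each of the following conditions:
\begin{enumerate}[\rm(a)]
\item the semigroup is surjective;
\item Problem {\rm(SLQ)} is uniquely open-loop solvable;
\item $\liminf_{r\downarrow t}\pi(r)<\infty$ for every $t\in[0,T)$.
\end{enumerate}
In particular, for a surjective semigroup, open-loop solvability and weak closed-loop solvability are equivalent.
\end{theorem}

\begin{proof}
By Theorem \ref{thm-limit}, there is an optimal outcome $u^*$ at each initial pair. If there are no latent controls, Proposition \ref{prop-unique} applied to the difference of two outcomes shows that $u^*$ is the only one. If $w$ is latent at $t$, then $w=\Th^*Z$ on $(t,T]$ by \eqref{rep}, so $u^*+w$ is a second outcome at $(t,x)$.

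Condition (b) gives $\ker\bM_t=\{0\}$ for all $t$. So Proposition \ref{prop-latent} excludes latent controls under each of (a), (b) and (c). Finally, weak closed-loop solvability implies open-loop solvability by definition.
\end{proof}

In finite dimensions (a) always holds, and we can say exactly when the gain has the regularity required in \cite{SWY}. The problem is {\it weakly closed-loop solvable in the sense of \cite{SWY}} if for each $t$ there are a deterministic $\Th$ and a process $v$, both locally square-integrable on $[t,T)$, such that $u=\Th X+v$ generates an optimal control in $\cU[t,T]$ from $(t,x)$ for all $x$.

\begin{corollary}\label{cor-fd}
In Theorem \ref{thm-main}, let $H$ and $U$ be finite-dimensional. Let $\Sigma$ be the set of points of $[0,T)$ in every neighborhood of which $\pi$ is unbounded. Then $\Sigma$ is well ordered, and $\Th_\e\to\Th^*$ in $L^2$ on every compact interval contained in $[0,T)\setminus\Sigma$. The problem is weakly closed-loop solvable in the sense of \cite{SWY} if and only if $\Sigma=\emptyset$.
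\end{corollary}

\begin{proof}
By Proposition \ref{prop-latent}(ii), $\Sigma$ contains no infinite strictly decreasing sequence. For the convergence we follow \cite[Proposition 4.2]{SWY}, now with intervals of uniform length. Let $I\subset[0,T)\setminus\Sigma$ be a compact interval, so that $\pi$ is bounded on $I$. Define $\Lambda^\e,\Psi^\e$ from $\bU^\e$ as $\Lambda,\Psi$ were defined from $\bU$. By \eqref{Pi}, the estimate \eqref{Psi} also holds for $\Psi^\e$. Hence there is $\delta>0$ such that $\Psi^\e(s,r)$ is within $1/2$ of the identity for all $\e$, all $r\in I$ and all $s\in[r,r+\delta]$. On $[r,r+\delta]$ we have $\Th_\e=\Lambda^\e_r\Psi^\e(\cdot,r)^{-1}$. The first factor converges in $L^2$ and the second uniformly. Finitely many such intervals cover $I$, and the limit is $\Th^*$ by \eqref{limit}.

If $\Sigma=\emptyset$, it follows that $\Th^*$ and $\bar u-\Th^*\bar X$ are locally square-integrable on $[0,T)$. They form the required pair by Theorem \ref{thm-main}.

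Conversely, let $(\Th,v)$ be such a pair for $t=0$. The difference of its controls from $(0,x)$ and $(0,0)$ is an optimal control $u_x=\Th X_x$ of the homogeneous problem. It is linear in $x$, so $\|u_x\|\le c|x|$. Its restriction to $[r,T]$ is optimal at $(r,X_x(r))$. By Jensen's inequality and \eqref{Pi},
$$\ip{\Pi(r)\E X_x(r)}{\E X_x(r)}\le\|u_x\|^2\le c^2|x|^2.$$
The map $x\mapsto\E X_x(r)$ is the fundamental matrix of $\cA+A+B\Th$, whose inverse is locally bounded on $[0,T)$. So $\pi$ is locally bounded.
\end{proof}

\section{Counterexamples}

We now show that some condition such as (a)--(c) is needed, whatever feedback is chosen. By a {\it feedback law} we mean any $U$-valued map $\varphi$ defined on a subset of $[0,T]\times\Omega\times H$. Its outcomes at $(t,x)$ are the controls $u\in\cU[t,T]$ with $u(s)=\varphi(s,\cdot,X(s))$ a.s.\ for a.e.\ $s$. We use Douglas' lemma \cite{Douglas}: for bounded operators $V_1,V_2$ on $H$, one has $\Ran V_1\subset\Ran V_2$ if and only if $|V_1^\top y|\le c|V_2^\top y|$ for some $c$ and all $y$.

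\begin{theorem}\label{thm-neg}
Suppose that the spaces $\cR(h)=\Ran e^{h\cA}$, $h>0$, are not all equal. Then there is an open-loop solvable homogeneous problem, with $U=\R$, $A=C=D=0$, bounded coefficients and nonnegative cost, that has the following property. Every feedback law with an optimal outcome at each initial pair has a nonoptimal outcome at some initial pair. In particular, the problem is not weakly closed-loop solvable.
\end{theorem}

The running cost below forces a linear feedback, under which a nonzero solution can nevertheless start from the zero state at certain times $\tau_n\uparrow T$. These solutions allow the terminal cost to be cancelled, but a state feedback cannot choose among them.

\begin{proof}
{\it Step 1: the time grid.}
If $\cR(h)=\cR(h')$ with $h<h'$, then $\cR(h+s)=\cR(h'+s)$ for all $s\ge0$. Since $\cR$ is nonincreasing, it is then constant on $[h,\infty)$. By hypothesis this cannot occur for arbitrarily small $h$. So there is $h_0>0$ such that $\cR$ is strictly decreasing on $(0,h_0]$.

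Fix a unit vector $p$, and put $p_{-1}(s)=(e^{(T-s)\cA})^\top p$. Choose $\tau_0\in[0,T)$ with $T-\tau_0\le h_0$ and $\frac12\le|p_{-1}|\le2$ on $[\tau_0,T]$. Set
$$\tau_n=T-2^{-n}(T-\tau_0),\qquad l_n=\tau_{n+1}-\tau_n,\qquad\eta=\frac1{100c_0T}.$$
We call $(\tau_n,\tau_{n+1}]$ the $n$th stage and divide it into the intervals
$$I_k=(t_{k+1},t_k],\qquad t_k=\tau_n+100^{-k}l_n,\qquad k\ge0.$$
A superscript will indicate the stage when necessary.

\medskip
{\it Step 2: the coefficients.}
On each stage we choose vectors $y_k$, $k\ge0$, and put $p_k(s)=(e^{(t_k-s)\cA})^\top y_k$ for $s\le t_k$. Let $m_k$ be the midpoint of $I_{k+1}$. Since $\cR(t_k-m_k)\not\subset\cR(t_k-t_{k+2})$, Douglas' lemma lets us make $p_k(m_k)\ne0$ and $|p_k(t_{k+2})|/|p_k(m_k)|$ as small as we wish. Also $|p_k(m_k)|\le c_0|p_k(s)|$ for $s\in[m_k,t_{k+1}]$. We can therefore arrange that
\begin{equation}\label{small0}
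\int_{I_{k+1}}|p_k|\,ds>0,\qquad|p_k(t_{k+2})|\le2^{-k-2}\eta\int_{I_{k+1}}|p_k|\,ds.
\end{equation}
Let
$$O_k=\{s\in I_k:\ p_{k-1}(s)\ne0,\ \ip{p_k(s)}{p_{k-1}(s)}\ge0\}.$$
Successively for $k=0,1,\dots$, change the sign of $y_k$ if necessary, so that
\begin{equation}\label{half}
\int_{O_k}|p_{k-1}|\,ds\ge\frac12\int_{I_k}|p_{k-1}|\,ds.
\end{equation}
Then multiply each $y_k$ by a positive number so that $\int_{O_{k+1}}|p_k|\,ds=1$. This affects neither the sets $O_k$ nor \eqref{small0} and \eqref{half}.

Define $B=p_{k-1}/|p_{k-1}|$ on $O_k$ and $B=0$ on $I_k\setminus O_k$. Then $|B|\le1$, and
\begin{equation}\label{props}
\ip{B}{p_k}\ge0\ \text{ on }I_k,\qquad\int_{I_{k+1}}\ip{B}{p_k}ds=1,\qquad\sum_{k\ge0}|p_k(t_{k+2})|\le\eta.
\end{equation}
For $s\in I_k$ put
$$\mu_k(s)=1+\int_{t_{k+1}}^s\ip{B}{p_k}dr\ge1,\qquad\ell(s)=\frac{p_k(s)}{\mu_k(s)},$$
and set $B=\ell=0$ on $[0,\tau_0]$. The function $\ell$ is bounded on $[r,\tau_{n+1}]$ for each $r\in(\tau_n,\tau_{n+1})$. Our problem is
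$$dX=(\cA X+Bu)\,ds,\qquad
J(t,x;u)=\E\Big[\ip{X(T)}{p}^2+\int_t^T\frac{(u-\ip{X}{\ell})^2}{1+|\ell|^2}\,ds\Big].$$
All its weights are bounded.

\medskip
{\it Step 3: controls with zero running cost.}
Fix $n$, a state $x$, and a bounded real sequence $\gamma=(\gamma_i)_{i\ge n}$. For a bounded array $a=(a^i_k)_{i\ge n,\,k\ge0}$, let $u_a=a^i_k$ on $I^i_k$, and let $X_a$ be its state from $(\tau_n,x)$. Then $|X_a|\le c_0(|x|+T\|a\|_\infty)$. By \eqref{props}, the affine map
$$(\Gamma a)^i_k=\gamma_i+\sum_{j\ge k}\ip{X_a(t^i_{j+2})}{p^i_j(t^i_{j+2})}$$
acts on bounded arrays with Lipschitz constant at most $\eta c_0T=1/100$. Its fixed point satisfies, on every stage,
$$a_k=a_{k+1}+\ip{X_a(t_{k+2})}{p_k(t_{k+2})}.$$
For $s\in I_k$, the variation of constants formula and \eqref{props} give
\begin{align*}
\ip{X_a(s)}{p_k(s)}&=\ip{X_a(t_{k+2})}{p_k(t_{k+2})}+\int_{t_{k+2}}^s\ip{B}{p_k}u_a\,dr\\
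&=(a_k-a_{k+1})+a_{k+1}+a_k(\mu_k(s)-1)=a_k\mu_k(s).
\end{align*}
Thus $u_a=\ip{X_a}{\ell}$, so the bounded control $u_a$ has zero running cost.

Let $(Z_n,w_n)$ be the pair obtained for $x=0$ and $\gamma=(1,0,0,\dots)$. Here $|a^i_k-\gamma_i|\le\|a\|_\infty/100$, so $w_n$ differs from the indicator of the $n$th stage by at most $1/99$. By \eqref{half} with $k=0$, the bounds on $|p_{-1}|$, and $T-\tau_n=2l_n$,
\begin{equation}\label{push}
\ip{Z_n(T)}{p}=\int_{\tau_n}^T\ip{B}{p_{-1}}w_n\,ds\ge\Big(\frac14\cdot\frac{99}{100}-\frac2{100}-\frac4{99}\Big)l_n>0.
\end{equation}

\medskip
{\it Step 4: open-loop solvability.}
Given $(t,x)$, let $n$ be the least index with $\tau_n\ge t$. On $[t,\tau_n]$ use the bounded feedback $u=\ip{X}{\ell}$. Continue with the control of Step 3 for $\gamma=0$. By \eqref{push}, adding a suitable multiple of $w_n$ makes $\ip{X(T)}{p}=0$, and the running cost remains zero. So the value is zero and is attained at every initial pair.

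\medskip
{\it Step 5: a nonoptimal outcome.}
Let $\varphi$ have an optimal outcome at every initial pair. Fix $n$ and $r\in(\tau_n,\tau_{n+1})$, and take an optimal outcome $u$ at $(r,Z_0(r))$, with state $X$. Its cost is zero, so $u=\ip{X}{\ell}$. The pair $(Z_0,w_0)$ satisfies the same relation, and $\ell$ is bounded on $[r,\tau_{n+1}]$. Hence $(X,u)=(Z_0,w_0)$ on that interval, and
$$w_0(s)=\varphi(s,\cdot,Z_0(s))\quad\text{a.s., for a.e. }s\in[r,\tau_{n+1}].$$
Letting $r\downarrow\tau_n$ along a sequence and varying $n$, we see that $w_0$ is an outcome of $\varphi$ at $(\tau_0,0)$. By \eqref{push}, its cost is positive.
\end{proof}

\begin{corollary}\label{cor-group}
Suppose that $e^{h\cA}$ is injective for every $h>0$. Then open-loop and weak closed-loop solvability are equivalent for all control spaces $U$ and all data satisfying {\rm(A1)--(A2)} if and only if $\cA$ generates a group.
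\end{corollary}

\begin{proof}
A group is surjective, so Theorem \ref{thm-main} applies to it. Conversely, if the equivalence always holds, Theorem \ref{thm-neg} gives $e^{2h\cA}H=e^{h\cA}H$. By injectivity, $e^{h\cA}H=H$. A strongly continuous semigroup of bijections extends to a group.
\end{proof}

Theorems \ref{thm-main} and \ref{thm-neg} decide whether the equivalence holds for all problems, except for semigroups whose range is one fixed proper subspace for all $h>0$. Such semigroups are neither injective nor surjective, and we leave this case open. Our last example shows that unbounded gains are needed even when $\cA=0$.

\begin{example}\label{ex-unb}
Let $H=U=\ell^2$ with basis $(e_k)$, and let $T=1$. Enumerate the dyadic subintervals of $[0,1)$ as $\Delta_1,\Delta_2,\dots$, and put $\theta_k=|\Delta_k|^{-1/2}\mathbf 1_{\Delta_k}$. Consider
$$dX=u\,ds,\qquad J(t,x;u)=\E\int_t^1\sum_k\frac{(u_k-\theta_kX_k)^2}{1+\theta_k^2}\,ds.$$
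The weights are bounded. The control $u_k(s)=x_k\theta_k(s)\exp\int_t^s\theta_k\,dr$ has norm at most $e|x|$, and it is the only control with cost zero. So the problem is uniquely open-loop solvable, and Theorem \ref{thm-main} applies. For any weak closed-loop optimal strategy, subtracting the outcomes at $(0,e_k)$ and $(0,0)$ gives $\Th(s)e_k=\theta_k(s)e_k$ a.e. Since $\sup_k\theta_k(s)=\infty$ on $[0,1)$, the operator $\Th(s)$ is unbounded for almost every $s$.
\end{example}

\end{document}
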